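\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\MOV}{\mathrm{MoV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cstar}{c_\star}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Large Campaigns Attain the Optimal Ratio $1-1/e$\\ in Election Control Based on Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message seeded in a social network can change how voters rank a target candidate. In the \emph{Linear Threshold Ranking} model, Cor\`o, Cruciani, D'Angelo, and Ponziani approximate the best expected increase in the target's margin of victory within a factor of $\frac13(1-1/e)$.

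We give a randomized polynomial-time algorithm with ratio $1-1/e-\varepsilon$ for \emph{large campaigns}, under every scoring rule and with any number of candidates. Large means that the budget and the optimal gain, counted in ballots, are both at least $C_\varepsilon\min\{\sqrt n,\tau\}$. Here $n$ is the number of voters and $\tau$ is the depth of the network, which is $O(\log n)$ when the total incoming weights are bounded away from one. The guarantee holds in expectation, and also for the realized margin with probability $1-\varepsilon$.

Beating $1-1/e$ by a constant is NP-hard even for large campaigns. Some restriction is necessary, since on arbitrary instances the ratio $0.61$ is already NP-hard; for those instances we prove only $\frac12(1-1/e)$. For the guarantee on the realized margin, the thresholds $\sqrt n$ and $\tau$ are optimal up to constant factors.
\end{abstract}

\section{Introduction}

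A political campaign can address only a small part of the electorate directly. It relies on those voters to pass its message on, and the resulting cascade is random. What matters in the end is the distance from the strongest opponent, and who that opponent is may depend on the cascade.

Wilder and Vorobeychik~\cite{WV18} formalized this as \emph{election control through social influence}: choose at most $B$ seeds to maximize the expected increase in the Margin of Victory ($\MOV$) of a target candidate. They obtained the ratio $\frac13(1-1/e)$ for plurality under independent cascades. Cor\`o, Cruciani, D'Angelo, and Ponziani~\cite{CCDP19,CCDP22} introduced the Linear Threshold Ranking (LTR), where stronger influence moves the target by more positions. The main theorem of~\cite{CCDP19} gives the same ratio for all scoring rules. Later work treats unknown preferences~\cite{ACCD19}, multiple winners~\cite{AD20}, and richer manipulations~\cite{CFGL21}. We know of no published improvement of the ratio for LTR.

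Two other lines of work are close to ours. The minimum of several monotone submodular functions can be maximized within almost $1-1/e$ when their number is constant or the budget is large relative to it~\cite{CVZ10,Udw18,SM25}. This addresses the margin between \emph{expected} scores, which is only an upper bound on the expected margin. The two are close when the scores are concentrated. Zhang et al.~\cite{ZCSWZ14} used concentration to obtain probabilistic coverage guarantees. Sadeh, Cohen, and Kaplan~\cite{SCK20} bounded the variance of a $\tau$-step spread by $\tau$ times its mean times the largest influence of a node. Their bound concerns the active set, while ballots in LTR also depend on the thresholds, and for unrestricted diffusion their $\tau$ is $n-1$.

In this work we show that a large campaign can make its outcome concentrated, on any network, by spending a small fraction of its budget. Greedy seeds remove the nodes of large residual influence. Uniformly random seeds, as in the sprinkling method of percolation theory, cut the long chains of influence. The rest of the budget is then spent on the margin between expected scores.

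\subsection{Original Contribution}

Let $\OPT$ be the optimal expected $\MOV$, and let $\Delta$ be the difference between the highest and lowest score on one ballot. We call $\kappa=\min\{B,\OPT/\Delta\}$ the \emph{size} of the campaign. The \emph{depth} $\tau$ is defined in Section~\ref{ssec:im}.
\begin{itemize}
\item For every scoring rule and any number of candidates, we compute in randomized polynomial time at most $B$ seeds whose realized $\MOV$ is at least $(1-1/e-\varepsilon)\OPT$, except with probability $O(\varepsilon^{-4}\min\{n/\kappa^2,\tau/\kappa\})$ (Theorem~\ref{th:main}). For $\kappa\gg\min\{\sqrt n,\tau\}$ this removes the factor $\frac13$ from the theorem of~\cite{CCDP19}.
\item The main tool is a variance bound for LTR that holds on all directed networks (Theorem~\ref{th:variance}).
\item The ratio $1-1/e+\varepsilon$ is NP-hard even when $\tau\le3$ and $\kappa\ge n^{1-\varepsilon}$. With no assumption on $\kappa$, the ratio $0.61<1-1/e$ is NP-hard (Theorem~\ref{th:hard}).
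\item When $\kappa$ is a small constant times $\sqrt n$ and $\tau$, every seed set may fall far below $\OPT$ with probability close to one (Theorem~\ref{th:sharp}).
\item On all instances, the greedy algorithm of~\cite{CCDP19}, given exact expected scores, has ratio $\frac12(1-1/e)$ (Theorem~\ref{th:half}).
\end{itemize}

\section{Background}

This section fixes notation and recalls the classical results we use. We write $S+x$ for $S\cup\{x\}$.

\subsection{Voting Systems}

There is a set $V$ of $n\ge2$ voters and there are $m\ge2$ candidates. Voter $v$ puts candidate $c$ in position $\pi_v(c)$ and gives it $f(\pi_v(c))$ points, where $f:\{1,\dots,m\}\to\mathbb N$ is nonincreasing. Plurality and Borda are special cases. We assume $\Delta:=f(1)-f(m)>0$.

\subsection{Influence Maximization}\label{ssec:im}

In the Linear Threshold Model~\cite{KKT15}, the voters form a directed graph with weights $b_{uv}\ge0$, equal to zero on non-edges. Put $W_v(T)=\sum_{u\in T}b_{uv}$; the model requires $W_v(V)\le1$. The thresholds $t=(t_v)_{v\in V}$ are independent and uniform in $(0,1]$. Seeds start active, and $v$ becomes active once the active set $T$ satisfies $W_v(T)\ge t_v$.

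For disjoint $S,K$, let $A(S,K)$ be the final active set when $S$ is seeded and the nodes of $K$ are never allowed to activate. Let $A(S)=A(S,\emptyset)$. The set $A(S,K)$ depends only on thresholds outside $S\cup K$. It grows when $S$ grows, $K$ shrinks, or thresholds decrease. For $x\notin S\cup K$,
\begin{equation}\label{eq:block}
x\in A(S,K)\iff t_x\le W_x(A(S,K+x)),
\end{equation}
because blocking $x$ has no effect before $x$ activates. If this event holds, then $A(S,K)=A(S+x,K)$. Otherwise $A(S,K)=A(S,K+x)$.

In the \emph{live-edge graph} $\Gamma$, each node $v$ independently picks parent $u$ with probability $b_{uv}$, and no parent with the remaining probability. The \emph{backward walk} of $x$ starts at $x$ and follows parents until there is none or a node would repeat. The set $A(S)$ is distributed as the set of nodes whose backward walk meets $S$~\cite{KKT15}.

\begin{definition}
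The \emph{depth} is the least integer $\tau\ge1$ such that the backward walk of each node visits more than $\tau$ nodes with probability at most $n^{-2}$.
\end{definition}

The depth is at most the number of nodes on a longest simple path. If $W_v(V)\le1-\eta$ for all $v$, then $\tau\le\lceil 2\eta^{-1}\ln n\rceil$.

We use two more facts. For a monotone submodular function vanishing at $\emptyset$, $B$ greedy steps achieve a fraction $1-1/e$ of the maximum over sets of size $B$~\cite{NWF78}. Harris' inequality~\cite{Har60} states that two bounded functions of independent real random variables, both coordinatewise nonincreasing, have nonnegative covariance.

\section{Linear Threshold Ranking and Election Control}

Let $\cstar$ be the target and $S$ the seed set. In LTR~\cite{CCDP19}, a voter $v$ with $\pi_v(\cstar)=r$ moves $\cstar$ up by
\[
\min\bigl\{r-1,\ \lfloor\alpha(r)\,W_v(A(S))/t_v\rfloor\bigr\}
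\]
positions, where $\alpha(r)\in[0,1]$ is given. Each overtaken candidate drops one position. The random variable $\MOV(S)$ is the resulting increase in the score of $\cstar$ minus the highest score of an opponent. For a budget $1\le B\le n$, the optimum of the election control problem is $\OPT=\max_{|S|\le B}\E[\MOV(S)]$. We assume $\OPT>0$.

We rewrite the objective in terms of the opponents' losses. From now on $c$ ranges over opponents. If $\pi_v(c)=j<r=\pi_v(\cstar)$, put $w_{vc}=f(j)-f(j+1)$ and $\beta_{vc}=\alpha(r)/(r-j)$. Otherwise put $w_{vc}=\beta_{vc}=0$. The loss of $c$ and the gain of $\cstar$ are
\begin{equation}\label{eq:loss}
L_c(S)=\sum_{v}w_{vc}\,\one\{t_v\le\beta_{vc}W_v(A(S))\},\qquad X(S)=\sum_cL_c(S).
\end{equation}
Note that $\beta_{vc}\in[0,1]$, $w_{vc}\ge0$, and $\sum_cw_{vc}\le\Delta$. Let $d_c\ge0$ be the number of points by which $c$ initially trails the strongest opponent, so that $\min_cd_c=0$. Then
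\begin{equation}\label{eq:mov}
\MOV(S)=X(S)+\min_c\bigl(d_c+L_c(S)\bigr),\qquad X(S)\le\MOV(S)\le2X(S).
\end{equation}
Let $g(S)=\E[X(S)]$ and $\ell_c(S)=\E[L_c(S)]$. The increase in the margin between expected scores is
\[
U(S)=g(S)+\min_c\bigl(d_c+\ell_c(S)\bigr)\ \ge\ \E[\MOV(S)].
\]

The arXiv version of~\cite{CCDP19} analyzes LTR through the Live-edge Dice Roll process (LDR). There, a voter reached in $\Gamma$ overtakes $c$ if a fresh uniform number of that voter is at most $\beta_{vc}$. The two processes are in fact different. Take nodes $s,v,v'$ with $b_{sv}=b_{v'v}=\frac12$ and $b_{vv'}=1$. Let $\pi_v(\cstar)=2$ and $\alpha(2)=\frac12$, and seed $s$. Voter $v$ switches with probability $\frac14$ in LDR. In LTR the probability is $\frac12$, because the influence of $v$ comes back through $v'$. We therefore work with LTR itself and prove submodularity afresh.

Our algorithmic results also cover LDR, since they use only \eqref{eq:loss} and~\eqref{eq:mov}. To see this, move each ballot to a new node that follows its owner along an edge of weight one, and measure $n$ and $\tau$ in the enlarged network.

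\section{Maximizing the Score}

The ballot of $v$ depends on the influence that activates $v$ and on the influence that returns to it. We track both with three labels.

\begin{definition}
A \emph{pinning} is a partial map $\sigma:V\to\{1,2,3\}$. For $i\in\{1,2\}$ let $A_i^\sigma=A(\{\sigma\le i\},\{\sigma>i\})$, and let $A_0^\sigma=\emptyset$ and $A_3^\sigma=V$. These sets are nested. The \emph{label} $\lambda^\sigma(x)$ is the least $i$ with $x\in A_i^\sigma$. For a set $P$ of unpinned nodes, $\sigma[P\to i]$ extends $\sigma$ by pinning $P$ to $i$.

An \emph{$i$-path for $\sigma$} is a sequence $p=(x_0,\dots,x_k)$ of distinct nodes, $k\ge0$, such that $\sigma(x_k)=i$ and all nodes of $\bar p=\{x_0,\dots,x_{k-1}\}$ are unpinned. Its weight is $b(p)=\prod_{j<k}b_{x_{j+1}x_j}$.
\end{definition}

Labels are nondecreasing in $t$ and depend only on unpinned thresholds. Let $\lambda^\sigma_\Gamma(x)$ be the pin of the first pinned node on the backward walk of $x$, or $3$ if there is none. Let $t^P$ be $t$ with its coordinates in $P$ set to zero. A \emph{test function} is a bounded, measurable, coordinatewise nonincreasing $Y:[0,1]^V\to[0,\infty)$.

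The next lemma extends the usual path formula for activation probabilities (see~\cite{GLL11}) so that it carries a function of the thresholds.

\begin{lemma}\label{lem:path}
Let $i\in\{1,2\}$, let $D\ge0$ be a function of labelings, and let $Y$ be a test function. Then
\[
\E\bigl[\one\{\lambda^\sigma(x)=i\}D(\lambda^\sigma)Y(t)\bigr]\le\sum_pb(p)\,\E\bigl[D(\lambda^{\sigma[\bar p\to i]})Y(t^{\bar p})\bigr],
\]
where $p$ ranges over the $i$-paths for $\sigma$ starting at $x$. Equality holds for $Y\equiv1$. Moreover, $\lambda^\sigma$ and $\lambda^\sigma_\Gamma$ have the same distribution.
\end{lemma}

\begin{proof}
For a node $z$ and a set $P$ of unpinned nodes, put
\[
Q(z,P)=\E\bigl[\one\{\lambda^{\sigma[P\to3]}(z)=i\}\,D(\lambda^{\sigma[P\to i]})\,Y(t^P)\bigr].
\]
The left-hand side is $Q(x,\emptyset)$. The indicator is one if $\sigma(z)=i$. It is zero if $z\in P$ or $z$ has another pin.

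Let $z\notin P$ be unpinned, and suppose the indicator is one. We have $A_{i-1}^{\sigma[P\to3]}=A_{i-1}^{\sigma[P\to i]}$ and $A_i^{\sigma[P\to3]}\subseteq A_i^{\sigma[P\to i]}$, so $z$ also has label $i$ under $\sigma[P\to i]$. By the remark after~\eqref{eq:block}, pinning a node to its own label changes no label. We may thus replace $D(\lambda^{\sigma[P\to i]})$ by $D(\lambda^{\sigma[P+z\to i]})$, and bound $Y(t^P)$ by $Y(t^{P+z})$. Neither new factor depends on $t_z$. With $\sigma'=\sigma[P+z\to3]$, the indicator is, by~\eqref{eq:block}, that of
\[
W_z(A_{i-1}^{\sigma'})<t_z\le W_z(A_i^{\sigma'}).
\]
This interval has length $\sum_yb_{yz}\one\{\lambda^{\sigma'}(y)=i\}$. Integrating over $t_z$ gives
\[
Q(z,P)\le\sum_yb_{yz}\,Q(y,P+z),
\]
with equality for $Y\equiv1$. Unrolling this recursion proves the first two claims.

The identity with $Y\equiv1$ also holds for $\lambda_\Gamma$. Indeed, the walk of $x$ begins with $p$ with probability $b(p)$, and given this event $\lambda^\sigma_\Gamma$ is distributed as $\lambda_\Gamma^{\sigma[\bar p\to i]}$. Now induct on the number of unpinned nodes, taking for $D$ the indicator of a labeling that extends $\sigma$. If it gives label $1$ or $2$ to an unpinned node $x$, the two identities show that it has the same probability in both models. Only one other labeling extends $\sigma$, so its probabilities agree as well.
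\end{proof}

Fix a voter $v$ and $\beta\in[0,1]$, and write $I(S)=\one\{t_v\le\beta W_v(A(S))\}$. Let $\sigma_S$ pin $S$ to $1$ and, if $v\notin S$, pin $v$ to $2$. For a labeling $\lambda$ put
\[
a(\lambda)=W_v(\{\lambda=1\}),\qquad a'(\lambda)=\beta\,W_v(\{\lambda\le2\}).
\]
Then
\begin{equation}\label{eq:min}
I(S)=\one\bigl\{t_v\le\min\{a(\lambda^{\sigma_S}),a'(\lambda^{\sigma_S})\}\bigr\},
\end{equation}
and the minimum does not depend on $t_v$. For $v\in S$ this holds because $a'=\beta a=\beta W_v(A(S))$. For $v\notin S$, the event $I(S)=1$ forces $v$ to be active. By~\eqref{eq:block}, $v$ is active exactly when $t_v\le a$, and in that case $A(S)=A(S+v)=A_2^{\sigma_S}$.

\begin{lemma}\label{lem:submod}
The functions $\ell_c$ and $g$ are monotone and submodular.
\end{lemma}

\begin{proof}
By~\eqref{eq:min} and Lemma~\ref{lem:path}, $\E[I(S)]$ is the expectation of $\min\{a,a'\}$ at $\lambda_\Gamma^{\sigma_S}$. Fix $\Gamma$. Let $R_x$ be the set of nodes on the backward walk of $x$, up to and including $v$ if the walk reaches $v$. Let $\Phi=\{x:v\in R_x\}$. Whether or not $v\in S$, node $x$ has label $1$ exactly when $R_x$ meets $S$. It has label at most $2$ exactly when $R_x$ meets $S$ or $x\in\Phi$.

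Let $u_1(S)$ and $u_0(S)$ be the sums of $b_{xv}\one\{R_x\cap S\ne\emptyset\}$ over $x\in\Phi$ and over $x\notin\Phi$, respectively. Both are weighted coverage functions, and
\[
\min\{a,a'\}=\beta u_0(S)+\min\bigl\{(1-\beta)u_0(S)+u_1(S),\ \beta W_v(\Phi)\bigr\}.
\]
Truncation at a constant and nonnegative combinations preserve monotone submodularity. The claim follows from~\eqref{eq:loss}.
\end{proof}

\begin{theorem}\label{th:half}
On every instance, the set $S$ obtained by $B$ greedy steps on the exact values of $g$ satisfies $\E[\MOV(S)]\ge\frac12(1-1/e)\OPT$.
\end{theorem}

\begin{proof}
Let $O$ be optimal. By~\eqref{eq:mov} and Lemma~\ref{lem:submod}, $\E[\MOV(S)]\ge g(S)\ge(1-1/e)g(O)\ge\frac12(1-1/e)\OPT$.
\end{proof}

\section{Concentrating the Score}

We bound how much the expected gain increases when we learn that one ballot has changed. Such a change is explained by two paths, one for each term of the minimum in~\eqref{eq:min}.

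Keep $v$ and $\beta$ fixed. Let $b_{\min}$ be the least positive edge weight, and from now on let $D=1/\max\{a,a',b_{\min}\}$. Since $a=0$ or $a\ge b_{\min}$,
\begin{equation}\label{eq:D}
\min\{a,a'\}=aa'D,\qquad aD\le1,\qquad a'D\le1.
\end{equation}
The function $D$ is nondecreasing in the labels.

\begin{definition}
A \emph{witness for $S$} is a triple $\omega=(i,p,p')$ in which $i\in\{1,2\}$, $p$ is a $1$-path for $\sigma_S$, and $p'$ is an $i$-path for $\sigma_S[\bar p\to1]$. Let $x$ and $y$ be the first nodes of $p$ and $p'$. The \emph{support} and the \emph{mass} of $\omega$ are
\[
P_\omega=\{v\}\cup\bar p\cup\bar p',\qquad
\nu_S(\omega)=\beta\,b_{xv}b_{yv}\,b(p)b(p')\,\E\bigl[D(\lambda^{\sigma_S[\bar p\to1][\bar p'\to i]})\bigr].
\]
Triples that are not witnesses for $S$ have $\nu_S(\omega)=0$.
\end{definition}

\begin{lemma}\label{lem:witness}
We have $\sum_\omega\nu_S(\omega)=\E[I(S)]$. For every test function $Y$,
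\[
\E[I(S)Y(t)]\le\sum_\omega\nu_S(\omega)\,\E[Y(t^{P_\omega})].
\]
\end{lemma}

\begin{proof}
Bound $Y(t)$ by $Y(t^{\{v\}})$ and integrate over $t_v$. With $\lambda=\lambda^{\sigma_S}$, equations \eqref{eq:min} and~\eqref{eq:D} give
\[
\E[I(S)Y(t)]\le\beta\sum_{x,y}\sum_{i=1}^2b_{xv}b_{yv}\,\E\bigl[\one\{\lambda(x)=1\}\one\{\lambda(y)=i\}D(\lambda)Y(t^{\{v\}})\bigr].
\]
Apply Lemma~\ref{lem:path} to $x$, with $\one\{\lambda(y)=i\}D(\lambda)$ as the function of labelings. In each resulting term, apply it again to $y$. This yields the upper bound
\[
\sum_\omega\beta\,b_{xv}b_{yv}\,b(p)b(p')\,\E\bigl[D(\lambda^{\sigma_S[\bar p\to1][\bar p'\to i]})\,Y(t^{P_\omega})\bigr].
\]
Inside the expectation, the first factor is nondecreasing in $t$ and the second is nonincreasing. By Harris' inequality, the expectation is at most the product of their expectations. For $Y\equiv1$ every step is an equality.
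\end{proof}

Next we show that witnesses are short on average, if the network is shallow or random seeds are added. Put $\Lambda(S)=\sum_\omega\nu_S(\omega)|P_\omega|$. For $q\in(0,1)$, let $Z_q$ contain each node with probability $q$, independently of the other nodes and of $t$.

\begin{lemma}\label{lem:short}
For every $S$,
\[
\Lambda(S)\le2\tau\,\E[I(S)]+\frac2n,\qquad \E[\Lambda(S\cup Z_q)]\le\frac5q\,\E[I(S\cup Z_q)].
\]
\end{lemma}

\begin{proof}
Call $\omega$ \emph{live} if all edges of $p$ and $p'$ belong to $\Gamma$. As $\bar p$ and $\bar p'$ are disjoint, this has probability $b(p)b(p')$. By Lemma~\ref{lem:path},
\[
\nu_S(\omega)=\beta\,b_{xv}b_{yv}\,\E\bigl[\one\{\omega\text{ is live}\}\,D(\lambda_\Gamma^{\sigma_S})\bigr].
\]
For given $\Gamma,x,y$, at most one witness is live. If there is one, then $x$ has label $1$, $y$ has label at most $2$, and $p,p'$ are initial segments of their backward walks. Call a path or walk \emph{long} if it has more than $\tau$ nodes. By~\eqref{eq:D}, the witnesses with $p$ long have total mass at most
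\[
\E\Bigl[\sum_xb_{xv}\one\{\text{the walk of $x$ is long}\}\,a'D\Bigr]\le n^{-2}.
\]
The same holds for $p'$, using $\beta aD\le1$. These witnesses have $|P_\omega|\le n$, and all others have $|P_\omega|\le2\tau$. This proves the first bound.

For the second, fix a triple $\omega$, and let $\mathcal E$ be the event that it is a witness for $S\cup Z$. Unless it is impossible, $\mathcal E$ has the form $\{Z\cap N_0=\emptyset,\ N_1\subseteq Z\}$. Here $N_0$ is $\bar p\cup\bar p'$, together with $v$ if $i=2$. The set $N_1$ consists of those last nodes of $p,p'$ that must be seeds and are not in $S$. Thus $|N_0|\ge|P_\omega|-1$ and $|N_1|\le2$. Let subscripts denote the sampling rate of $Z$. Since $1-q\le(1-q/2)^2$,
\[
\Prb_q(\mathcal E)=(1-q)^{|N_0|}q^{|N_1|}\le4e^{-q(|P_\omega|-1)/2}\,\Prb_{q/2}(\mathcal E).
\]
Within $\mathcal E$, enlarging $Z$ can only lower the labels in the definition of the mass, so it can only lower $\nu_{S\cup Z}(\omega)$. Given $\mathcal E$, the nodes outside $N_0\cup N_1$ are still sampled independently. Hence $\E_q[\nu_{S\cup Z}(\omega)\mid\mathcal E]\le\E_{q/2}[\nu_{S\cup Z}(\omega)\mid\mathcal E]$. For all $k\ge1$ we have $4ke^{-q(k-1)/2}\le8e^{-1/2}/q\le5/q$. Therefore
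\[
|P_\omega|\,\E_q[\nu_{S\cup Z}(\omega)]\le\frac5q\,\E_{q/2}[\nu_{S\cup Z}(\omega)].
\]
Sum over $\omega$. By Lemma~\ref{lem:witness} the right-hand sides add up to $\frac5q\E[I(S\cup Z_{q/2})]$, which is at most $\frac5q\E[I(S\cup Z_q)]$ by monotonicity.
\end{proof}

\begin{theorem}\label{th:variance}
Suppose that $g(S+z)-g(S)\le\gamma$ for all $z\in V$. Let $T=S\cup Z_q$ and $\bar g=\E[g(T)]$. Then
\[
\E\bigl[(\MOV(T)-U(T))^2\bigr]\le4(\gamma+\Delta)\min\Bigl\{\frac{5\bar g}q,\ 2\tau\bar g+2\Delta\Bigr\}.
\]
\end{theorem}

\begin{proof}
First fix $T\supseteq S$. Formula~\eqref{eq:loss} defines $X(T)$ as a test function $Y$ on $[0,1]^V$. Under thresholds $t^P$ the nodes of $P$ activate spontaneously, so the active set equals $A(T\cup P)$ under $t$. Voters outside $P$ then contribute what they contribute to $X(T\cup P)$, and each voter in $P$ contributes at most $\Delta$. By Lemma~\ref{lem:submod},
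\[
\E[Y(t^P)]\le g(T\cup P)+\Delta|P|\le g(T)+(\gamma+\Delta)|P|.
\]
Let $I_{vc}$ and $\Lambda_{vc}$ denote $I$ and $\Lambda$ for voter $v$ and $\beta=\beta_{vc}$. Lemma~\ref{lem:witness} gives
\[
\E[X(T)^2]=\sum_{v,c}w_{vc}\,\E[I_{vc}(T)Y(t)]\le g(T)^2+(\gamma+\Delta)\sum_{v,c}w_{vc}\Lambda_{vc}(T).
\]
The losses $L_c(T)$ are nonincreasing in $t$ and add up to $X(T)$. Harris' inequality thus gives $\sum_c\Var[L_c(T)]\le\Var[X(T)]$. By~\eqref{eq:mov},
\[
|\MOV(T)-U(T)|\le|X(T)-g(T)|+\|L(T)-\ell(T)\|_2.
\]
It follows that
\[
\E[(\MOV(T)-U(T))^2]\le4\Var[X(T)]\le4(\gamma+\Delta)\sum_{v,c}w_{vc}\Lambda_{vc}(T).
\]
Now average over $Z_q$, and use Lemma~\ref{lem:short} together with $\sum_{v,c}w_{vc}\le n\Delta$.
\end{proof}

\section{Approximating Margin of Victory}

Algorithm~\ref{alg:main} has three phases. The first makes all marginal gains small, a preprocessing idea from multi-objective maximization~\cite{CVZ10,Udw18}. The second optimizes $U$, and the third adds random seeds.

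In the second phase we smooth the minimum by a quadratic term, following Nesterov~\cite{Nes05}. For $\theta>0$ and a probability vector $y$ on the opponents, let
\[
\Psi_y(S)=g(S)+\langle y,d+\ell(S)\rangle+\tfrac\theta2\|y\|_2^2,\qquad\Psi(S)=\min_y\Psi_y(S).
\]
Then $U\le\Psi\le U+\theta/2$, whatever the number of candidates. Given $\ell(S)$, the minimizer is a Euclidean projection onto the simplex and can be computed in polynomial time.

Put $\zeta=\Delta/n^2$. The algorithm estimates $\ell(S)$ for $O(n^2)$ sets by fresh simulations, and hats denote values computed from these estimates. All losses lie in $[0,n\Delta]$. By Hoeffding's inequality, $\mathrm{poly}(n,m)$ simulations ensure that, with probability at least $1-1/n$, every estimate satisfies $\|\hat\ell(S)-\ell(S)\|_1\le\zeta$. We then call the estimates \emph{accurate}. In that case $|\hat g-g|\le\zeta$ and $|\hat\Psi-\Psi|\le2\zeta$ on the queried sets.

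\begin{algorithm}[t]
\caption{\textsc{StableGreedy}}\label{alg:main}
\begin{algorithmic}[1]
\Require An LTR instance; $\delta\in(0,\frac1{20})$; budget $B\ge\delta^{-4}$
\State $h=\lceil\delta B\rceil$; $H=\emptyset$
\For{$h$ steps}
\State add to $H$ a node $z\in V$ maximizing $\hat g(H+z)$
\EndFor
\State $\gamma=\hat g(H)/h+3\zeta$; $\theta=\delta h\gamma$; $S=H$
\For{$B-3h$ steps}
\State add to $S$ a node $z\in V$ maximizing $\hat\Psi(S+z)$
\EndFor
\State sample $Z=Z_q$ with $q=h/n$
\State \Return $A_0=S\cup Z$ if $|Z|\le2h$, and $A_0=S$ otherwise
\end{algorithmic}
\end{algorithm}

Note that $\delta B\le h\le2\delta B$ and that $|A_0|\le B$ always.

\begin{lemma}\label{lem:greedy}
Suppose that $\kappa\ge\delta^{-4}$ and the estimates are accurate. Then $\gamma\le2\,\OPT/h$, and $g(T+z)-g(T)\le\gamma$ for all $T\supseteq H$ and $z\in V$. The final set $S$ satisfies $U(S)\ge(1-1/e-9\delta)\OPT$.
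\end{lemma}

\begin{proof}
We have $4B\zeta\le4\Delta\le4\,\OPT/\kappa\le\delta\,\OPT$. Fix $z$. By submodularity, each of the first $h$ steps increases $g$ by at least $g(H+z)-g(H)-2\zeta$. So $g(H+z)-g(H)\le g(H)/h+2\zeta\le\gamma$, and the same bound holds for supersets of $H$. Since $g(H)\le\OPT$ by~\eqref{eq:mov}, we get $\gamma\le\OPT/h+4\zeta\le2\,\OPT/h$.

Consider a step of the second phase with current set $S$, and let $y$ minimize $\Psi_y(S)$. Strong convexity gives $\Psi_{y'}(S)\ge\Psi_y(S)+\frac\theta2\|y'-y\|_2^2$ for every probability vector $y'$. For any $z$, the vector $\ell(S+z)-\ell(S)$ is nonnegative with sum at most $\gamma$, so its Euclidean norm is at most $\gamma$. Hence
\[
\Psi_{y'}(S+z)\ge\Psi_y(S+z)+\tfrac\theta2\|y'-y\|_2^2-\gamma\|y'-y\|_2\ge\Psi_y(S+z)-\frac{\gamma^2}{2\theta}.
\]
The function $\Psi_y$ is monotone and submodular, and an optimal set $O$ has $\Psi_y(O)\ge U(O)\ge\OPT$. So some $z$ satisfies $\Psi_y(S+z)\ge\Psi(S)+(\OPT-\Psi(S))/B$. The next set $S'$ therefore satisfies
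\[
\OPT-\Psi(S')\le\Bigl(1-\frac1B\Bigr)\bigl(\OPT-\Psi(S)\bigr)+\frac{\gamma^2}{2\theta}+4\zeta.
\]
There are at least $(1-6\delta)B$ steps, $\Psi(H)\ge0$, and $e^{-(1-6\delta)}\le1/e+6\delta$. At the end,
\[
U(S)\ge(1-1/e-6\delta)\OPT-\frac{B\gamma^2}{2\theta}-4B\zeta-\frac\theta2.
\]
Each of the last three terms is at most $\delta\,\OPT$, because $B\gamma^2/(2\theta)=B\gamma/(2\delta h)\le\OPT/(\delta^3B)$ and $\theta=\delta h\gamma\le2\delta\,\OPT$.
\end{proof}

\begin{theorem}\label{th:main}
There is a randomized polynomial-time algorithm that, given an LTR instance with any scoring rule and $\varepsilon\in(0,\frac12)$, returns a set $A_0$ of at most $B$ seeds such that
\[
\Prb\bigl(\MOV(A_0)\ge(1-1/e-\varepsilon)\OPT\bigr)\ \ge\ 1-\frac{C}{\varepsilon^4}\min\Bigl\{\frac n{\kappa^2},\frac\tau\kappa\Bigr\}.
\]
Here $\kappa=\min\{B,\OPT/\Delta\}$, $C$ is an absolute constant, and the probability is over the algorithm and the thresholds.
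\end{theorem}

\begin{proof}
Let $\delta=\varepsilon/10$. Run Algorithm~\ref{alg:main} if $B\ge\delta^{-4}$, and return any feasible set otherwise. Put $\xi=\min\{n/\kappa^2,\tau/\kappa\}$, so that $\xi\ge1/\kappa\ge1/n$. We show that the failure probability is at most $200\delta^{-4}\xi$. This is trivial unless $\kappa\ge\delta^{-4}$, which we assume.

Condition on a run of the first two phases with accurate estimates, and let $T=S\cup Z$. By Lemma~\ref{lem:greedy},
\[
\bar g\le g(S)+\gamma h\le3\,\OPT,\qquad\gamma+\Delta\le\frac{3\,\OPT}{\delta\kappa},\qquad\frac1q\le\frac n{\delta\kappa}.
\]
Since $\Delta\le\OPT$, Theorem~\ref{th:variance} gives
\[
\E[(\MOV(T)-U(T))^2]\le\frac{12\,\OPT^2}{\delta\kappa}\min\Bigl\{\frac{15n}{\delta\kappa},8\tau\Bigr\}\le180\,\delta^{-2}\xi\,\OPT^2.
\]
We apply Markov's inequality and the monotonicity of $U$. Except with probability $180\delta^{-4}\xi$,
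\[
\MOV(T)\ge U(T)-\delta\,\OPT\ge U(S)-\delta\,\OPT\ge(1-1/e-10\delta)\OPT.
\]
The size of $Z$ has mean $h$ and variance at most $h$, so $\Prb(A_0\ne T)\le1/h\le\xi/\delta$. The estimates are inaccurate with probability at most $1/n\le\xi$. Adding the three probabilities proves the claim.
\end{proof}

\begin{corollary}\label{cor:ratio}
There is an absolute constant $C'$ such that the following can be achieved in randomized polynomial time, for each fixed $\varepsilon\in(0,\frac12)$.
\begin{enumerate}
\item If $\kappa\ge C'\min\{\varepsilon^{-5/2}\sqrt n,\ \varepsilon^{-5}\tau\}$, then $\MOV(A_0)\ge(1-1/e-\varepsilon)\OPT$ holds both in expectation and with probability at least $1-\varepsilon$.
\item On networks of depth at most a fixed constant $\tau_0$, and for every budget, $\E[\MOV(A_0)]\ge(1-1/e-\varepsilon)\OPT-O(\varepsilon^{-5}\tau_0\Delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
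For the first claim, apply Theorem~\ref{th:main} with $\varepsilon/2$. The failure probability is at most $\varepsilon/2$, and $\MOV$ is nonnegative. For the second, let $K=C'\varepsilon^{-5}\tau_0$. If $B\ge K$, either the first claim applies or $\OPT<K\Delta$ and there is nothing to prove. If $B<K$, estimate the values of all $n^{O(K)}$ feasible sets within $\Delta$, with total failure probability $\varepsilon$, and return the best.
\end{proof}

\section{Limits of Election Control}

We first show that the ratio in Corollary~\ref{cor:ratio} is optimal and that it cannot be reached on all instances. We use Feige's theorem on maximum coverage~\cite{Fei98}, in the form given by Feige, Lov\'asz, and Tetali~\cite{FLT04}. For all constants $c_0,\delta>0$, given $M$ sets over $N$ elements and an integer $k\le M$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: some $k$ sets cover all elements.
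\item \textsc{No}: for each $x\le c_0k$, any $x$ sets cover at most a fraction $1-(1-1/k)^x+\delta$ of the elements.
\end{itemize}
We take $c_0=\ln(1/\delta)$, so that the \textsc{No} bound holds for all $x$. We may assume that the sets are nonempty and that $k\ge1/\delta$, as smaller $k$ can be solved by enumeration. With $\rho=1-1/e$, the bound for $x=k$ is then at most $\rho+2\delta$.

\begin{theorem}\label{th:hard}
Under plurality, with $\alpha$ part of the input, it is NP-hard to approximate election control in LTR
\begin{enumerate}
\item within $1-1/e+\varepsilon$, for any fixed $\varepsilon>0$, even with two candidates, $\tau\le3$, and $\kappa\ge n^{1-\varepsilon}$;
\item within $0.61$, with three candidates and no restriction on $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta$ be a small constant. The construction has parameters $R\in\mathbb N$ and $0<b\le1/(2M)$. Create one node for each set. For each element $u$ and each opponent $c$, create $R$ pairs $(v,v')$ with $b_{vv'}=1$ and $b_{v'v}=\frac12$. Add an edge of weight $b$ to $v$ from each set containing $u$. Voter $v$ ranks $c$ first and $\cstar$ second, and all other nodes rank $\cstar$ first. Let $\alpha\equiv2b$. The depth is at most $3$, and $\Delta=1$.

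Call $u$ \emph{covered} if a set containing it is seeded. Voter $v$ switches exactly when $t_v\le2bW_v(A(A_0))$. This has two consequences.
\begin{itemize}
\item[(a)] If $u$ is covered and $t_v\le b$, then $v$ and $v'$ become active and $v$ switches.
\item[(b)] If $v$ switches, then $t_v\le b(1+2Mb)$, and either $u$ is covered or the pair contains a seed.
\end{itemize}

\emph{Part 1.} Here $\MOV=2X$. Let $b=\delta/(2M)$ and $R=\lceil k/b\rceil$, and let $n_0$ be the resulting number of nodes. Take $J=n_0^{\lceil1/\varepsilon\rceil}$ disjoint copies and $B=Jk$. Seeding one set in each copy shows that $\OPT\ge2bRJ\ge B$. Hence $\kappa=B\ge n^{1-\varepsilon}$.

In the \textsc{Yes} case, (a) gives $\OPT\ge2bRNJ$. In the \textsc{No} case, by concavity of the coverage bound in $x$, at most $(\rho+2\delta)NJ$ elements are covered over all copies. By (b) and $k\le\delta RN$, every feasible set has value at most
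\[
2b(1+\delta)\bigl((\rho+2\delta)RNJ+Jk\bigr)\le(1+\delta)(\rho+3\delta)\cdot2bRNJ.
\]
For small $\delta$ the ratio of the two bounds is below $\rho+\varepsilon$.

\emph{Part 2.} Take one copy with two opponents, $B=k$, $R=\lceil M/\delta\rceil$, and $b=1/(RN)$. The opponents start tied, so $\MOV=L_1+L_2+\min\{L_1,L_2\}$. This is nondecreasing and $2$-Lipschitz in each loss.

In the \textsc{Yes} case, seed a cover. By (a), the losses are at least two independent binomial variables of mean $1$. In the \textsc{No} case, by (b), the losses of any feasible set are at most two independent binomial variables of mean at most $(1+2\delta)(\rho+3\delta)$. All success probabilities are $O(\delta)$. A Bernoulli variable of mean $s$ can be coupled with a Poisson variable of mean $s$ at expected distance $2(e^{-s}-1+s)\le s^2$. The optimum is thus at least $\varphi(1)-O(\delta)$ in the \textsc{Yes} case and at most $\varphi(\rho)+O(\delta)$ in the \textsc{No} case, where
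\[
\varphi(s)=2s+\sum_{j\ge1}\Prb(\mathrm{Poisson}(s)\ge j)^2.
\]
Evaluating the series gives $\varphi(1)>2.476$ and $\varphi(\rho)<1.503$, so $\varphi(\rho)/\varphi(1)<0.608$.

In both parts, the \textsc{No} bound uses only the number of covered elements. Counting the elements covered by an approximate solution therefore decides the case.
\end{proof}

Next we show that neither term of the minimum in Theorem~\ref{th:main} allows a campaign of smaller order. The obstruction is not computational.

\begin{theorem}\label{th:sharp}
For every $\delta\in(0,\frac15)$ there are $c_\delta>0$ and arbitrarily large two-candidate plurality instances with $\kappa\ge c_\delta\max\{\sqrt n,\tau\}$ in which every feasible $A_0$ satisfies
\[
\Prb\bigl(\MOV(A_0)\ge2\delta\,\OPT\bigr)\le5\delta.
\]
\end{theorem}

\begin{proof}
Let $N$ be large and $J=\lceil2N\ln(1/\delta)\rceil$. Take a source $s$, layers $V_0,\dots,V_J$ of $N$ nodes each, and a last layer $V_{J+1}$ of $N^2$ nodes. The source has an edge of weight $\delta^2$ to each node of $V_0$. For $j\le J$, each node of $V_j$ has an edge of weight $1/N$ to each node of $V_{j+1}$. The last layer ranks $\cstar$ second, and all other nodes rank $\cstar$ first. Let $\alpha\equiv1$ and $B=\lfloor\delta^4N\rfloor$.

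Seeds in the last layer have no effect, so we discard them. A voter of that layer then switches exactly when it is active, and we may use the live-edge graph. Let $F_z$ be the fraction of the last layer whose backward walk visits $z$. Then $\E[F_s]=\delta^2$, and $\E[F_z]=1/N$ for $z\in V_0\cup\dots\cup V_J$. Seeding $s$ gives $\OPT\ge2\delta^2N^2$. Thus $\kappa=B$, while $\sqrt n$ and $\tau$ are $O_\delta(N)$.

Since $\MOV(A_0)\le2N^2\sum_{z\in A_0}F_z$, the event in the statement requires $F_s\ge\delta^3$ or $\sum_{z\in A_0\setminus\{s\}}F_z\ge\delta^3$. The latter has probability at most $\delta$ by Markov's inequality. Two backward walks from the last layer reach different nodes of $V_0$ with probability at most $(1-1/N)^J\le\delta^2$. Only then can the first reach $s$ while the second does not, so $\E[F_s(1-F_s)]\le\delta^4$. Consequently
\[
\Prb(F_s\ge\delta^3)\le\Prb\bigl(F_s>\tfrac12\bigr)+\Prb\bigl(F_s(1-F_s)\ge\tfrac12\delta^3\bigr)\le2\delta^2+2\delta.\qedhere
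\]
\end{proof}

\section{Discussion of Results}

For large campaigns, the margin against any number of opponents can be approximated as well as the score of the target alone. If each seed is worth a constant fraction of a ballot on average, a budget of order $\sqrt n$ suffices on every network. A budget of order $\log n$ suffices when the total incoming weights are also bounded away from one.

An election takes place once, so a guarantee on the realized margin is more informative than one on its mean. If a campaign is large and $(1-1/e-\varepsilon)\OPT$ exceeds the initial deficit of $\cstar$, our seeds make $\cstar$ win with probability at least $1-\varepsilon$. The randomness of diffusion therefore gives little protection against such an attacker. As in~\cite{CCDP19}, we assume that the attacker knows the weights and the rankings.

\section{Conclusion and Future Work}

We showed that $1-1/e$ is the approximation threshold of constructive election control in LTR for campaigns of size $\kappa\gg\min\{\sqrt n,\tau\}$. For unrestricted instances, our bounds leave a gap between $\frac12(1-1/e)$ and $0.61$. Theorem~\ref{th:sharp} concerns the budget and the realized margin. We do not know whether the condition on $\OPT/\Delta$ can be weakened to a large constant. We have not treated destructive control.

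\end{document}
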